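# The Critical Dimension for Taylor Expansions of the Value Function of a Bilinear Fokker–Planck Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal stabilization of a Fokker–Planck equation by one bilinear control is studied, with smooth coefficients on a smooth bounded domain of $\mathbb R^n$. Taylor expansions of the value function are known to be valid for perturbations that are small in $L^2$. We ask whether it suffices to displace little mass. For $n\le3$, the Taylor series converges uniformly and geometrically on the square-integrable probability densities in a Wasserstein neighborhood of the steady state, and on all such densities if the control cost is large. The polynomial feedback laws are uniformly near-optimal on the same sets. For $n\ge4$ and any nonconstant control shape function, no polynomial approximates the value function with bounded error on any total variation neighborhood. For $n=3$ and any nonconstant shape function, the least degree that does so is four.

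*Keywords:* value function, bilinear control, Fokker–Planck equation, polynomial feedback, Goh transformation, critical dimension.

*AMS Classification:* 49J20, 49N35, 35Q84, 93D15.

## 1 Introduction

The subject of this article is the stabilization problem
$$\mathcal V(y_0)=\inf_{u\in L^2(0,\infty)}\mathcal J(u,y_0),\qquad \mathcal J(u,y_0)=\int_0^\infty \ell(y,u)\,dt,\qquad \ell(y,u)=\tfrac12\|y\|_Y^2+\tfrac\alpha2u^2, \tag{1}$$
where $y=\rho-\rho_\infty$, $y(0)=y_0$, and
$$\partial_t\rho=\nabla\cdot\big(\nu\nabla\rho+\rho\nabla G+u\rho\nabla\varphi\big)\ \text{ in }\Omega,\qquad (\nu\nabla\rho+\rho\nabla G)\cdot\vec n=0\ \text{ on }\partial\Omega. \tag{2}$$
Throughout, $\Omega\subset\mathbb R^n$ is bounded, connected and smooth, $\nu,\alpha>0$, $G,\varphi\in C^\infty(\overline\Omega)$, and $\nabla\varphi\cdot\vec n=0$ on $\partial\Omega$. The steady state $\rho_\infty$ is the probability density proportional to $e^{-G/\nu}$. The space $Y$ consists of the functions of mean zero in $L^2(\Omega)$, with the $L^2$ norm. Equation (2) has the bilinear form $\dot y=Ay+(Ny+B)u$.

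Breiten, Kunisch and Pfeiffer [6] constructed symmetric multilinear forms $\mathcal T_k$ on $Y$ from a Riccati equation and a sequence of generalized Lyapunov equations. With
$$\mathcal V_p(y)=\sum_{k=2}^p\frac1{k!}\mathcal T_k(y,\dots,y),\qquad \mathbf u_p(y)=-\frac1\alpha D\mathcal V_p(y)(Ny+B), \tag{3}$$
and with $\mathbf U_p(y_0)$ the control generated by the feedback $\mathbf u_p$, they proved
$$|\mathcal V(y_0)-\mathcal V_p(y_0)|+\big(\mathcal J(\mathbf U_p(y_0),y_0)-\mathcal V(y_0)\big)=\mathcal O(\|y_0\|_Y^{p+1}). \tag{4}$$

For a probability density, smallness in $L^2$ is a severe requirement. It is lost when any fixed fraction of the particles, however small, is gathered in a sufficiently small ball. For $n\ge2$, the cost can be made arbitrarily large in this way. We therefore ask: *does the expansion remain valid if one only assumes that little mass has been displaced?*

Let $\mathcal P\subset Y$ be the set of differences $\rho-\rho_\infty$, where $\rho\in L^2(\Omega)$ is a probability density. The total variation distance is $\|y\|_{L^1}$. The Wasserstein distance is
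$$W_1(y)=\sup\Big\{\int_\Omega y\phi:\ \|\nabla\phi\|_\infty\le1\Big\}\le C\|y\|_{L^1}.$$

The answer is affirmative for $n\le3$. For every $\alpha>0$ and $\theta\in(0,1)$, we find $\delta,C>0$ such that
$$|\mathcal V(y_0)-\mathcal V_p(y_0)|\le C\theta^p\quad(p\ge4),\qquad \mathcal J(\mathbf U_p(y_0),y_0)-\mathcal V(y_0)\le C\theta^{2p}\quad(p\ge2) \tag{5}$$
for all $y_0\in\mathcal P$ with $W_1(y_0)\le\delta$. If $\alpha$ is large enough, (5) holds on all of $\mathcal P$. For $n=2,3$, the function $\mathcal V$ is unbounded on these sets, so its unbounded part is carried entirely by the first Taylor terms.

The answer is negative for $n\ge4$, for every $\alpha>0$ and every nonconstant $\varphi$. In that case no polynomial stays within bounded distance of $\mathcal V$ on a total variation neighborhood of $0$ in $\mathcal P$. For $n=3$ and nonconstant $\varphi$, the same is true of polynomials of degree at most three. The linear Riccati feedback then has unbounded loss, whereas $\mathbf u_2$, built from the same Riccati operator, has bounded loss.

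A scaling heuristic explains the threshold. A bump of width $\varepsilon$ survives for a time $\varepsilon^2$ and costs $\varepsilon^{2-n}$. Translating it saves nothing to leading order. Deforming it requires $\int u\,dt\approx1$ during its lifetime, which costs $\varepsilon^{-2}$. The two costs balance at $n=4$.

We now turn to earlier work. Power series for optimal stabilization go back to Al'brekht [1] and Lukes [14] in finite dimensions. Riccati feedback for (2) was studied in [3]. In [4], $\mathcal V$ is shown to be $C^\infty$ near $0$ in $Y$, and the error estimates of [6] are sharpened. The influence of $\alpha$ and of the size of $y_0$ is examined numerically in [5]. Different ways of truncating the feedback are compared in [7]. Kalise, Moschen and Pavliotis prove stabilization of McKean–Vlasov equations by linear feedback for data small in $L^2$ [11], and of the corresponding particle systems from Wasserstein neighborhoods [12]. Those results concern stability rather than optimality for the nonlinear problem. We know of no earlier estimate of the type (5) on a neighborhood containing arbitrarily concentrated densities, and of no earlier dimensional obstruction.

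Several tools are borrowed. The time-weighted norms follow Kato's method for the Navier–Stokes equations [13]. The key estimate uses Goh's transformation [9], which was developed for infinite-dimensional bilinear systems in [2]. The underlying cancellation is a Rellich identity, similar in spirit to Delort's cancellation for vortex sheets [8]. We also use Bernstein's gradient estimate.

Section 2 collects preliminary facts. Section 3 estimates the Taylor terms in a weak norm. The convergence result is Theorem 8 in Section 4, and the obstruction is Theorem 9 in Section 5.

## 2 Analytical preliminaries

We fix $\alpha_0>0$ and assume $\alpha\ge\alpha_0$. Unless stated otherwise, the positive constants $C,c$ depend only on $\Omega,\nu,G,\varphi,\alpha_0$.

### 2.1 State equation

Set $b=\nabla\varphi$, $Ay=\nabla\cdot(\nu\nabla y+y\nabla G)$, $Ny=\nabla\cdot(yb)$ and $B=N\rho_\infty$. We use the pairing $\langle y,z\rangle=\int_\Omega yz/\rho_\infty$, for which $-A$ is self-adjoint and positive definite on $Y$. It is extended bilinearly to complex functions, and a star denotes transposition.

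Let $X^s$ be the scale of spaces with norms $|y|_s=\|(-A)^{s/2}y\|_{L^2(dx/\rho_\infty)}$. Then $X^0=Y$, $X^1=H^1\cap Y$, and $X^s\subset H^s$ for $0\le s\le2$. For some $\omega>0$,
$$|e^{tA}y|_{s'}\le Ct^{-(s'-s)/2}e^{-2\omega t}|y|_s\qquad(0\le s'-s\le4). \tag{6}$$
Up to an additive constant, $N^*\psi/\rho_\infty=-b\cdot\nabla(\psi/\rho_\infty)$. Hence $N$ and $N^*$ map $X^1$ to $X^0$ and $X^2$ to $X^1$. By duality and interpolation,
$$N,N^*\in\mathcal L(X^s,X^{s-1})\qquad(-1\le s\le2). \tag{7}$$
Also, $B\in X^1$. Define $Q,Q_1\in\mathcal L(X^0)$ by $\langle Qy,z\rangle=\int yz$ and $\langle Q_1y,z\rangle=\int \Delta\varphi\,yz$. Since $b\cdot\vec n=0$, integration by parts gives
$$QN+N^*Q=Q_1,\qquad |\langle Ny,y\rangle|+|\langle Q_1y,Ny\rangle|\le C|y|_0^2. \tag{8}$$

We recall the following facts from [6]. For $u\in L^2(0,T)$ and $y_0\in Y$, the state equation has a unique solution in $L^2(0,T;X^1)\cap H^1(0,T;X^{-1})$. It lies in $L^2(0,T;X^2)\cap H^1(0,T;X^0)$ if $y_0\in X^1$. An optimal control exists whenever the value is finite. This is always the case here, since
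$$\mathcal V(y)\le\mathcal J(0,y)\le C|y|_{-1}^2. \tag{9}$$
By the maximum principle, $\mathcal P$ is invariant under the state equation.

### 2.2 Taylor terms

Put
$$v_k(y)=\tfrac1{k!}\mathcal T_k(y,\dots,y),\qquad c_k(y)=Dv_{k+1}(y)B,\qquad d_k(y)=Dv_k(y)Ny,\qquad q_k=c_k+d_k,$$
with $d_1=0$. These polynomials are homogeneous of degree $k$, and
$$\mathbf u_p=-\alpha^{-1}\Big(\sum_{k<p}c_k+\sum_{k\le p}d_k\Big).$$
On the diagonal, the Riccati and Lyapunov equations of [6] read
$$Dv_k(y)Ay+\tfrac12\delta_{k2}\|y\|_Y^2=\frac1{2\alpha}\sum_{i+j=k}q_i(y)q_j(y)\qquad(y\in X^2,\ k\ge2). \tag{10}$$
The form $v_2$ is the value function of the linear-quadratic problem obtained by setting $N=0$.

### 2.3 Commutators and weak norms

**Lemma 1.** *The commutators $K_1=AN-NA$ and $K_2=K_1N-NK_1$, and their transposes, extend to elements of $\mathcal L(X^{1+s},X^{-1+s})$ for $|s|\le\frac14$. For some smooth vector field $e$,*
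$$\langle K_1y,\psi\rangle=\int_\Omega\big(-2\nu D^2\varphi\,\nabla y+ye\big)\cdot\nabla(\psi/\rho_\infty). \tag{11}$$

*Proof.* Write $\phi=\psi/\rho_\infty$. Consider forms $k(y,\psi)=\int(M\nabla y+ye)\cdot\nabla\phi$ with smooth $M$ and $e$. The form of $A$ is of this type, with $M=-\nu I$.

Let $y,\psi\in X^2$. Expand $k(Ny,\psi)-k(y,N^*\psi)$ and subtract
$$\int_\Omega\nabla\cdot\big[b\,(M\nabla y+ye)\cdot\nabla\phi\big]=0.$$
All second derivatives of $y$ and $\phi$ cancel. What remains is a form of the same type, with matrix $MD^2\varphi+D^2\varphi\,M-(b\cdot\nabla)M$.

Such forms are bounded on $H^{1+s}\times H^{1-s}$ for $|s|<\frac12$. Indeed, $\nabla$ maps $H^{1-s}$ into $H^{-s}=(H^s)^*$ for $0\le s<\frac12$ [10, Section 1.4]. ∎

We introduce two weak norms:
$$\|y\|_*=\sup_{0<t\le1}t^{3/4}|e^{tA}y|_0,\qquad |y|_\flat=\sup\Big\{\int y\phi:\ \phi\in C^\infty(\overline\Omega),\ \partial_{\vec n}\phi=0,\ \|\nabla\phi\|_\infty\le1\Big\}.$$
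Clearly $\|e^{tA}y\|_*\le\|y\|_*\le|y|_0$, $|y|_\flat\le W_1(y)$ and $|y|_\flat\le C|y|_{-1}$.

**Lemma 2.** *For $y\in Y$ and $t>0$,*
$$t^{3/4}|e^{tA}y|_0+t^{1/4}|e^{tA}y|_{-1}\le Ce^{-2\omega t}\|y\|_*,\qquad |y|_{-1}\le C\|y\|_*^{2/3}|y|_0^{1/3}. \tag{12}$$
*If $n\le3$, then $\|y\|_*\le C\|y\|_{L^1}$. Moreover, if $n\le3$, $y^k\in\mathcal P$ and $|y^k|_\flat\to0$, then $\|y^k\|_*\to0$.*

*Proof.* The estimates (12) follow from the spectral gap and the identity $|y|_{-1}^2=2\int_0^\infty|e^{tA}y|_0^2\,dt$. For the second estimate, split the integral at $t=(\|y\|_*/|y|_0)^{4/3}$.

The kernel of the uncontrolled equation is continuous and satisfies
$$0\le k_t(x,x')\le Ct^{-n/2}e^{-c|x-x'|^2/t}\qquad(0<t\le1),$$
see [15, Chapter 6]. Thus $|e^{tA}y|_0\le Ct^{-n/4}\|y\|_{L^1}$ for $t\le 1$, which gives the $L^1$ bound.

Smooth Neumann functions are dense in $C(\overline\Omega)$, so $\rho^k=\rho_\infty+y^k$ converges weakly to $\rho_\infty$ as a measure. For $t\le t_0\le1$, the kernel bound yields
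$$t^{3/2}|e^{tA}y^k|_0^2\le Ct_0^{3/2}+C\iint e^{-c|x-x'|^2/t_0}\rho^k(x)\rho^k(x')\,dx\,dx'.$$
The limit of the right-hand side is at most $Ct_0^{n/2}$. For $t\ge t_0$, we have $|e^{tA}y^k|_0\le|e^{t_0A}y^k|_0\to0$. Since $t_0$ is arbitrary, the claim follows. ∎

## 3 Estimates for the multilinear forms

In this section we solve the optimality system for complex data that are small in $\|\cdot\|_*$, and then apply Cauchy's inequalities. The dimension plays no role until Corollary 6.

### 3.1 State and adjoint state

For $h\in(0,1]$, set
$$\|u\|_h=\sup_{t\ge0}\min(t+h,1)^{1/2}|u(t)|+\|u\|_{L^2(1,\infty)},\qquad [z]_h=\|z\|_*+h^{3/4}|z|_0.$$
Let $\mathcal U_h$ be the space of continuous complex functions on $[0,\infty)$ with $\|u\|_h<\infty$. All constants below are independent of $h$. We denote by $U(t,s)$ the evolution operator of $A+u(t)N$.

**Lemma 3.** *There is $\kappa>0$ such that, if $\|u\|_h<\kappa$, $-\frac74\le\beta\le\beta'$ and $-1\le\beta'\le2$, then*
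$$|U(t,s)z|_{\beta'}\le C(t-s)^{-(\beta'-\beta)/2}e^{-\omega(t-s)}|z|_\beta,\qquad |U(t,0)z|_{-1}\le Ct^{-1/4}e^{-\omega t}\|z\|_*.$$

*Proof.* We have $|u(r)|\le\kappa(1+(r-s)^{-1/2})$ for $r>s$. Moreover,
$$\int_0^t(t-r)^{-1/2}e^{-\omega(t-r)}(1+r^{-1/2})r^{-a}\,dr\le Ct^{-a}\qquad(0\le a\le\tfrac38).$$
By (6) and (7), the map $f\mapsto\int_s^te^{(t-r)A}u(r)Nf(r)\,dr$ therefore has norm at most $C\kappa$ for the norm $\sup_{t>s}(t-s)^ae^{\omega(t-s)}|f(t)|_{\beta'}$. Choose $C\kappa\le\frac12$ and sum the Duhamel series.

This gives the first estimate when $\beta'-\beta\le\frac34$. With (12), it also gives the second. The general case follows by splitting $[s,t]$ into five equal intervals. ∎

For $\|u\|_h<\kappa$ and $z\in X^1$, the state starting from $z$ is $y+\tilde y$, and the adjoint state is $\psi+\tilde\psi$, where
$$y(t)=U(t,0)z,\qquad \tilde y(t)=\int_0^tU(t,s)Bu(s)\,ds,\qquad \psi(t)=\int_t^\infty U(s,t)^*Qy(s)\,ds,$$
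and $\tilde\psi$ is defined like $\psi$ with $\tilde y$ in place of $y$. The control is bounded. By the Duhamel series and maximal regularity, these four functions depend holomorphically on $(u,z)$ with values in
$$L^2(0,\infty;X^2)\cap H^1(0,\infty;X^0)\subset C_0([0,\infty);X^1).$$
This justifies the differentiations below.

We write $f\preceq F$ if $f(t)\le Ce^{-ct}F(t)$ for all $t>0$. Since $|z|_0\le h^{-3/4}[z]_h$ and $|z|_{-1}\le Ch^{-1/4}[z]_h$, Lemma 3 gives
$$|y|_{-1}\preceq[z]_h(t+h)^{-1/4},\qquad |y|_\beta\preceq[z]_h\,t^{-\beta/2}(t+h)^{-3/4}\quad(0\le\beta\le2). \tag{13}$$
We shall use the identity
$$\int_t^\infty(s-t)^{-a}(s+h)^{-a'}ds=C(t+h)^{1-a-a'}\qquad(a<1<a+a'). \tag{14}$$
Together with the transposed estimates of Lemma 3, it gives
$$|\psi|_0\preceq[z]_h,\qquad|\psi|_1\preceq[z]_h(t+h)^{-1/4},\qquad|\psi|_{5/4}\preceq[z]_h(t+h)^{-3/8}. \tag{15}$$

The singular part of the gradient of the cost is $\gamma(u,z)=\langle\psi,Ny\rangle$. The preceding estimates bound it by $(t+h)^{-1}$, which is insufficient. The first commutator gains half a power. The second shows that the leading singularity does not depend on $u$.

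**Proposition 4.** *For $\|u\|_h<\kappa$ and $z\in X^1$,*
$$|\gamma(u,z)|\preceq[z]_h^2(t+h)^{-1/2},\qquad|\gamma(u,z)-\gamma(0,z)|\preceq[z]_h^2(t+h)^{-1/4}.$$

*Proof.* We may assume $[z]_h=1$.

*Step 1: first estimate.* We have $\dot y=(A+uN)y$ and $-\dot\psi=(A+uN^*)\psi+Qy$. The terms containing $u$ cancel in the time derivative of $\gamma$, so
$$\gamma(u,z)(t)=\int_t^\infty\Phi\,ds,\qquad\Phi=\tfrac12\langle Q_1y,y\rangle+\langle K_1y,\psi\rangle. \tag{16}$$
By Lemma 1, (13) and (15), $|\Phi|\preceq t^{-1/2}(t+h)^{-1}$. Now apply (14).

*Step 2: Goh transformation.* Replace $u$ by $\lambda u$, $\lambda\in[0,1]$. Put $\sigma(t)=\int_0^tu$, so that $|\sigma(t)|\le C(t^{1/2}+t)$. Define
$$\xi=\partial_\lambda y-\sigma Ny,\qquad\zeta=\partial_\lambda\psi+\sigma N^*\psi.$$
Differentiation in time gives $\xi(0)=0$ and
$$\dot\xi=(A+\lambda uN)\xi+\sigma K_1y,\qquad-\dot\zeta=(A+\lambda uN^*)\zeta+Q\xi+\sigma Q_1y+\sigma K_1^*\psi.$$
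By Lemma 1 and (13), $|\sigma K_1y|_{-3/4}\preceq t^{-1/8}(t+h)^{-3/4}$. For $s\le t$ we have $s+h\ge(s/t)(t+h)$. Lemma 3 therefore yields, for $\beta=0,1$,
$$|\xi|_\beta\preceq(t+h)^{-3/4}t^{3/4}\int_0^t(t-s)^{-3/8-\beta/2}s^{-7/8}ds=Ct^{(1-\beta)/2}(t+h)^{-3/4}.$$
Consequently $|Q\xi+\sigma Q_1y|_0\preceq(t+h)^{-1/4}$. By (15), $|\sigma K_1^*\psi|_{-3/4}\preceq1$. Since $|\zeta|_0$ grows at most linearly, $\zeta$ is given by Duhamel's formula on $(t,\infty)$. Lemma 3 then gives $|\zeta|_1\preceq1$.

*Step 3: second estimate.* We have
$$\partial_\lambda\Phi=\langle Q_1y,\xi\rangle+\sigma\langle Q_1y,Ny\rangle+\langle K_1\xi,\psi\rangle+\sigma\langle K_2y,\psi\rangle+\langle K_1y,\zeta\rangle.$$
By (8), Lemma 1 and the bounds above, the first four terms are $\preceq(t+h)^{-1}$ in modulus. The last one is $\preceq t^{-1/2}(t+h)^{-3/4}$, and hence so is the sum. Integrate in $\lambda$ and apply (14). ∎

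### 3.2 Bounds on the Taylor terms

For $y\in X^1$, let $\gamma_0(y)=\gamma(0,y)(0)$. For $y\in Y\setminus\{0\}$, let $\Lambda=\Lambda(y)=|y|_0/\|y\|_*\ge1$.

**Proposition 5.** *There is $\bar c>0$ such that, with $R=\bar c\sqrt\alpha$ and $\eta=\eta(y)=\|y\|_*/R$, all $y\in X^1\setminus\{0\}$ satisfy*
$$\begin{aligned}|c_k(y)|&\le C\sqrt\alpha\,\eta^k\quad(k\ge1),&\qquad|\gamma_0(y)|&\le C\alpha\eta^2\Lambda^{2/3},\\|d_k(y)|&\le C\alpha\eta^k\Lambda^{1/2}\quad(k\ge3),&|d_2(y)-\gamma_0(y)|&\le C\alpha\eta^2\Lambda^{1/2}.\end{aligned} \tag{17}$$

*Proof. Step 1: the gradient.* For real data, the gradient of $\mathcal J$ with respect to $u$ is $\alpha u+g(u,z)$, where
$$g(u,z)=\langle\psi+\tilde\psi,N(y+\tilde y)+B\rangle.$$
By Lemma 3, $|\tilde y|_1$ and $|\tilde\psi|_{7/4}$ are bounded by $C\|u\|_h$ in $L^2\cap L^\infty(0,\infty)$. Interpolation in (13) gives $|y|_{-3/4}\preceq[z]_h(t+h)^{-3/8}$. Therefore
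$$|\langle\psi,N\tilde y+B\rangle|\preceq[z]_h,\qquad|\langle\tilde\psi,Ny\rangle|\preceq[z]_h(t+h)^{-3/8}. \tag{18}$$

The map $u\mapsto g(u,0)\in\mathcal U_h$ is holomorphic and bounded by $C$. Let $\mathcal H$ be its derivative at $0$. The Schwarz lemma, (18) and Proposition 4 give
$$\|g(u,z)-\mathcal Hu\|_h\le C\big([z]_h^2+[z]_h+\|u\|_h^2\big). \tag{19}$$
Here $\mathcal H=\mathcal K^*Q\mathcal K$, with $\mathcal Ku=\int_0^te^{(t-s)A}Bu(s)\,ds$. Thus $\mathcal H$ is nonnegative on $L^2$ and maps $L^1+L^2$ boundedly into $L^2\cap C_b$. The embeddings $L^2\cap C_b\subset\mathcal U_h\subset L^1+L^2$ are uniform in $h$. The identity
$$(\alpha+\mathcal H)^{-1}=\alpha^{-1}-\alpha^{-2}\mathcal H+\alpha^{-2}\mathcal H(\alpha+\mathcal H)^{-1}\mathcal H$$
then shows that $(\alpha+\mathcal H)^{-1}$ has norm at most $C/\alpha$ on $\mathcal U_h$.

*Step 2: a holomorphic critical point.* Put $\Psi(u)=-(\alpha+\mathcal H)^{-1}(g(u,z)-\mathcal Hu)$. By (19), we can choose $\kappa'\le\kappa$ and then $\bar c$, independently of $\alpha$ and $h$, such that
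$$\|u\|_h<\kappa',\quad[z]_h<3R\quad\Longrightarrow\quad\|\Psi(u)\|_h\le\kappa'/4.$$
Cauchy's inequality gives $\|D\Psi\|\le\frac13$ on the closed ball of radius $\kappa'/4$. The fixed point $u(z)$ solves $\alpha u+g(u,z)=0$. It is holomorphic in $z\in X^1$, real for real $z$, and zero at $z=0$.

*Step 3: identification near zero* (compare [4]). By the implicit function theorem, $\mathcal J$ is smooth near the origin of $L^2\times Y$, and $D_u^2\mathcal J(0,0)=\alpha+\mathcal H$. For small real $z$, it is therefore strictly convex in $u$ on a fixed small ball of $L^2$. By (9), this ball contains the optimal controls.

Hence the optimal control is the only critical point in the ball, and it depends smoothly on $z$. For fixed $h$ and real $z$ small in $X^1$, it equals $u(z)$. Thus $\mathcal V$ is smooth near $0$, and $D\mathcal V(z)=\langle(\psi+\tilde\psi)(0),\cdot\rangle$. By (4), its Taylor terms are the $v_k$.

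*Step 4: Cauchy's inequalities.* Given $y\in X^1\setminus\{0\}$, choose $h=\Lambda^{-4/3}$, so that $[y]_h=2\|y\|_*$. Take $z=\lambda y$ with $\lambda\in\mathbb C$, $|\lambda|\le1/\eta$, and take $u=u(z)$. By Step 3,
$$\sum_kc_k(y)\lambda^k=\langle(\psi+\tilde\psi)(0),B\rangle,\qquad\sum_kd_k(y)\lambda^k=\gamma(u,z)(0)+\langle\tilde\psi(0),Nz\rangle.$$
The first function is bounded by $C\sqrt\alpha$. By Proposition 4 and (18), the second differs from $\lambda^2\gamma_0(y)$ by at most $C\alpha h^{-3/8}=C\alpha\Lambda^{1/2}$. Cauchy's inequalities give three of the bounds. The bound on $\gamma_0$ is the first estimate of Proposition 4. ∎

In particular, since $\eta\Lambda=|y|_0/R$,
$$|c_k(y)|+|d_k(y)|\le C\sqrt\alpha\,\eta^{k-1}|y|_0. \tag{20}$$
By polarization, $d_k$ and $\gamma_0$ extend to continuous polynomials on $Y$, and (17) and (20) persist there. Integrating (10) along the uncontrolled flow gives
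$$v_k(y)=\delta_{k2}\,\mathcal J(0,y)-\frac1{2\alpha}\sum_{i+j=k}\int_0^\infty(q_iq_j)(e^{tA}y)\,dt. \tag{21}$$

**Corollary 6.** *(i) For $y\in Y$,*
$$|v_k(y)|\le Ck\alpha\,\eta^k\qquad(k=3\text{ or }k\ge5). \tag{22}$$
*If $n\le2$, then also $|v_4(y)|\le C\alpha^{-1}\|y\|_{L^1}^4$.*

*(ii) There is $\eta_0\in(0,\frac14]$, independent of $\alpha$, such that the series $\mathcal W=\sum_kv_k$ and $\mathbf u=-\alpha^{-1}\sum_kq_k$ converge on $\mathcal B=\{y\in Y:\eta(y)\le\eta_0\}$. On $\mathcal B$,*
$$c|y|_{-1}^2\le\mathcal W(y)\le C|y|_{-1}^2,\qquad\alpha\big(\mathbf u_p(y)-\mathbf u(y)\big)^2\le\tfrac12\|y\|_Y^2\quad(p\ge2). \tag{23}$$

*(iii) If a trajectory with real control $u\in L^2(s,t)$ stays in $\mathcal B$ on $[s,t]$, then*
$$\int_s^t\ell(y,u)=\mathcal W(y(s))-\mathcal W(y(t))+\frac\alpha2\int_s^t\big(u-\mathbf u(y)\big)^2. \tag{24}$$

*Proof.* (i) If $i+j=k\ne4$, at most one of $i,j$ equals $2$. Hence
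$$|q_iq_j|\le C\alpha^2\eta^{k-7/6}(|y|_0/R)^{7/6}.$$
By (12), the integrand in (21) is at most $C\alpha^2\eta(y)^kt^{-7/8}e^{-ct}$, which proves (22).

For $k=4$, we have $|q_iq_j|\le C\|y\|_*^{8/3}|y|_0^{4/3}$. If $n\le2$, the integrand is therefore at most $C\|y\|_{L^1}^4t^{-2/3}e^{-ct}$.

(ii) By (20) and (21), $|v_k(y)|\le Ck\eta^{k-2}|y|_{-1}^2$ for all $k\ge2$. Along $\dot y=Ay+Bu$, we have $-\frac d{dt}|y|_{-1}^2\le C\ell(y,u)$, so $v_2(y)\ge c|y|_{-1}^2$. Finally, (20) gives $|\mathbf u_p-\mathbf u|\le C\alpha^{-1/2}\eta|y|_0$ for $\eta\le\frac14$. It suffices to take $\eta_0$ small.

(iii) If $y(s)\in X^1$, then (10) gives
$$\frac d{dt}v_k(y)=-\tfrac12\delta_{k2}\|y\|_Y^2+\frac1{2\alpha}\sum_{i+j=k}q_iq_j+u\,(c_{k-1}+d_k).$$
Integrate and sum over $k$. The series converge uniformly by (20), and we obtain (24). Since the state lies in $X^1$ at almost every time, the general case follows by continuity. ∎

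## 4 Convergence in dimensions one, two and three

Identity (24) applies as long as the state remains in $\mathcal B$. The next lemma provides this confinement for both optimal and closed-loop trajectories.

**Lemma 7.** *Let $n\le3$ and $K,\varepsilon>0$. Consider a trajectory on $[0,T)$, $T\le\infty$, with real control and with $y_0\in\mathcal P$, such that*
$$F(t):=\int_t^T\big(|y|_0^2+u^2\big)\le K|y(t)|_{-1}^2\qquad(0\le t<T). \tag{25}$$
*Then, with constants that also depend on $K$,*
$$\int_0^t(|u|+|y|_0)\le C\min(t^{1/4},1),\qquad|y(t)|_0\le Ct^{-3/4}e^{-ct}. \tag{26}$$
*Moreover, there is $\delta=\delta(K,\varepsilon)>0$ such that $W_1(y_0)\le\delta$ implies $\sup_{t<T}\|y(t)\|_*\le\varepsilon$.*

*Proof. Step 1: decay.* Since $y(t)\in\mathcal P$, Lemma 2 gives $\|y(t)\|_*\le C$. By (12) and (25), $F\le C\min(|y|_0^2,|y|_0^{2/3})$. Thus
$$-\dot F\ge|y|_0^2\ge c(F+F^3),$$
and hence $F(t)\le Ct^{-1/2}e^{-ct}$. The Cauchy–Schwarz inequality on dyadic intervals gives the first bound in (26).

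By (8), $\|U(t,s)\|_{\mathcal L(X^0)}\le\exp(C\int_s^t|u|)\le C$. Therefore $|y(t)|_0\le C(|y(s)|_0+\int_s^t|u|)$. Averaging over $s\in(t/2,t)$ and using the bound on $F$ gives the second bound in (26). We also obtain
$$|y(t)-U(t,0)y_0|_0\le Ct^{1/4}. \tag{27}$$

*Step 2: a gradient estimate.* We claim that
$$|U(t,0)y_0|_\flat\le C|y_0|_\flat\qquad(t\le1). \tag{28}$$
By approximation, we may take $u$ smooth. Let $\phi$ solve
$$-\partial_s\phi=\nu\Delta\phi-(\nabla G+ub)\cdot\nabla\phi,\qquad\partial_{\vec n}\phi=0,$$
on $[0,t]$, with smooth Neumann data at $s=t$. Then $\int\phi(s)U(s,0)y_0$ is constant in $s$.

The boundary condition implies $\partial_{\vec n}|\nabla\phi|^2\le C_\Omega|\nabla\phi|^2$. Choose a smooth $\chi>0$ with $\partial_{\vec n}\chi\le-C_\Omega\chi$. Then $w=\chi|\nabla\phi|^2$ satisfies $\partial_{\vec n}w\le0$ and
$$-\partial_sw-\nu\Delta w+(\nabla G+ub+2\nu\nabla\log\chi)\cdot\nabla w\le C(1+|u|)w.$$
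The maximum principle and (26) give $\|\nabla\phi(0)\|_\infty\le C\|\nabla\phi(t)\|_\infty$. This proves (28).

*Step 3: confinement.* Fix $t_1\in(0,1]$ and suppose $W_1(y_0)\le\delta$. By (27) and (28), $|y(t)|_\flat\le C(\delta+t_1^{1/4})$ for $t\le t_1$.

If $T>t_1$, then $z=U(t_1,0)y_0$ satisfies $|z|_0\le Ct_1^{-3/4}$ and $|z|_\flat\le C\delta$. The embedding $X^0\subset X^{-1}$ is compact, so $|z|_{-1}\le t_1^{1/4}$ once $\delta$ is small in terms of $t_1$. Then $|y(t_1)|_{-1}^2+F(t_1)\le Ct_1^{1/2}$. Moreover,
$$\frac d{dt}|y|_{-1}^2\le-2|y|_0^2+C|u|\,|y|_{-1}(|y|_0+1)\le Cu^2(1+|y|_{-1}^2).$$
Gronwall's inequality gives $|y(t)|_{-1}\le Ct_1^{1/4}$ for $t\ge t_1$.

Thus $\sup_t|y(t)|_\flat\le C(\delta+t_1^{1/4})$. Choose $t_1$ and then $\delta$ small, and apply Lemma 2. ∎

**Theorem 8.** *Let $n\le3$, $\alpha_0>0$ and $\theta\in(0,1)$. There are $\delta,\alpha_1,C,c>0$, depending only on $\Omega,\nu,G,\varphi,\alpha_0,\theta$, with the following property. Let $\alpha\ge\alpha_0$ and $y_0\in\mathcal P$, and assume that*
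$$W_1(y_0)\le\delta\qquad\text{or}\qquad\alpha\ge\alpha_1.$$

*(i) For all $p\ge4$, and for all $p\ge2$ if $n\le2$,*
$$|\mathcal V(y_0)-\mathcal V_p(y_0)|\le\min\Big\{C\theta^p,\ \alpha\big(C\|y_0\|_{L^1}/\sqrt\alpha\big)^{p+1}\Big\}.$$

*(ii) For all $p\ge2$, the closed-loop system with feedback $\mathbf u_p$ has a unique solution in $C([0,\infty);Y)$, and*
$$\|y(t)\|_Y\le Ct^{-3/4}e^{-ct},\qquad0\le\mathcal J(\mathbf U_p(y_0),y_0)-\mathcal V(y_0)\le C\theta^{2p}.$$

*Proof.* Let $\eta_1=\frac12\min(\eta_0,\theta)$. The trajectories below satisfy (25) with a constant $K$ that depends only on $\alpha_0$, the constants in (9) and (23), and the equivalence of $|\cdot|_0$ and $\|\cdot\|_Y$. Take $\delta$ from Lemma 7 with this $K$ and with $\varepsilon=\eta_1\bar c\sqrt{\alpha_0}$.

By Lemma 2, $\sqrt\alpha\,\eta\le C$ on $\mathcal P$. We can thus choose $\alpha_1$ so that $\eta\le\eta_1$ on $\mathcal P$ for $\alpha\ge\alpha_1$. Under either assumption of the theorem, every trajectory from $y_0$ that satisfies (25) has $\eta\le\eta_1$ throughout.

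*Step 1: optimal trajectories.* By dynamic programming and (9), an optimal trajectory satisfies (25) with $T=\infty$. It therefore stays in $\mathcal B$ and tends to $0$. Identity (24) gives $\mathcal V(y_0)\ge\mathcal W(y_0)$. We also obtain $\eta(y_0)\le\eta_1$.

*Step 2: closed-loop trajectories.* The map $y\mapsto(Ny+B)\mathbf u_p(y)$ from $X^0$ to $X^{-1}$ is Lipschitz on bounded sets. By (6), there is a unique maximal solution, which continues as long as $|y|_0$ remains bounded.

Let $[0,T)$ be the largest interval on which this solution exists and $\eta<\eta_0$. By (23) and (24),
$$\int_s^t\ell(y,u)\le C|y(s)|_{-1}^2+\frac14\int_s^t\|y\|_Y^2\qquad(s<t<T).$$
Hence (25) holds. It follows that $\eta\le\eta_1<\eta_0$ and that (26) holds on $[0,T)$. Therefore $T=\infty$.

*Step 3: error estimates.* By (17) and the bound $\sqrt\alpha\,\eta\le C$,
$$\alpha(\mathbf u_p-\mathbf u)^2\le C\big(\eta^{2p}+\alpha\eta^{2p+2}\Lambda\big)\le C\eta^{2p}\Lambda\le C\eta_1^{2p-1}|y|_0.$$
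Thus (24) and (26) give
$$\mathcal V(y_0)\le\mathcal J(\mathbf U_p(y_0),y_0)\le\mathcal W(y_0)+C\eta_1^{2p-1}.$$
Letting $p\to\infty$ and using Step 1, we find $\mathcal V(y_0)=\mathcal W(y_0)$. This proves (ii).

For $p\ge4$, estimate (22) now yields $|\mathcal V(y_0)-\mathcal V_p(y_0)|\le C\alpha(2\eta(y_0))^{p+1}$. Both bounds in (i) follow, because $\alpha\eta(y_0)^2\le C$, $2\eta(y_0)\le\theta$ and $\eta(y_0)\le C\|y_0\|_{L^1}/\sqrt\alpha$. For $n\le2$ and $p=2,3$, add the bounds on $v_3$ and $v_4$ from Corollary 6. ∎

*Remark.* For $n=2,3$, the value function is unbounded on the sets covered by Theorem 8. This follows from (23), since Dirac masses do not belong to $(H^1)^*$.

## 5 Sharpness of the dimension and of the degree

Let $\mathcal P_\delta=\{y\in\mathcal P:\|y\|_{L^1}\le\delta\}$. We call $P:Y\to\mathbb R$ a polynomial of degree at most $p$ if its restriction to each finite-dimensional subspace is one. In this section $\alpha$ is fixed, and constants may depend on it.

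**Theorem 9.** *Let $\varphi$ be nonconstant, let $\alpha,\delta>0$, and let $P$ be a polynomial of degree at most $p$. If $n\ge4$, or if $n=3$ and $p\le3$, then*
$$\sup_{y\in\mathcal P_\delta}|\mathcal V(y)-P(y)|=\infty.$$

We concentrate mass at a point $x_0\in\Omega$ such that
$$H:=D^2\varphi(x_0)\ \text{ has nonzero trace and is not a multiple of }I. \tag{29}$$
Such a point exists. The function $\Delta\varphi$ has mean zero and does not vanish identically, so $\Delta\varphi$ and $\nabla\Delta\varphi$ are both nonzero on some open set. If $D^2\varphi=\lambda I$ throughout this set, then $\partial_i\lambda=\partial_j(\partial_i\partial_j\varphi)=0$ for $j\ne i$, a contradiction.

### 5.1 Dimension three

Let $y^t=k_t(\cdot,x_0)-\rho_\infty\in\mathcal P$, where $k_t$ is the kernel of the uncontrolled equation.

**Lemma 10.** *If $n=3$, then $v_4(y^t)\to-\infty$ as $t\to0$.*

*Proof.* Let $\Gamma_t(x)=(4\pi\nu t)^{-3/2}e^{-|x-x_0|^2/4\nu t}$. A cutoff of $\Gamma_t$ solves the uncontrolled equation up to a residual of size $t^{-5/4}$ in $L^2$ and $t^{-3/4}$ in $(H^1)^*$. Duhamel's formula gives
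$$\|y^t-\Gamma_t\|_{H^j(\Omega)}\le Ct^{-1/4-j/2}\qquad(j=0,1,\ t\le1).$$
In particular, $|Qy^t-\rho_\infty(x_0)y^t|_0\preceq t^{-1/4}$. The adjoint state $\psi^t=\int_0^\infty e^{rA}Qy^{t+r}dr$ therefore equals $\rho_\infty(x_0)\int_0^\infty y^{t+2r}dr+\mathcal O(1)$ in $X^1$. It follows that
$$\nabla(\psi^t/\rho_\infty)=\int_0^\infty\nabla\Gamma_{t+2r}\,dr+\mathcal O(1)\quad\text{in }L^2(\Omega).$$

Insert this into (11) and (16). Radial symmetry and the identity
$$2\nu\int_0^\infty\!\!\int_{\mathbb R^3}\nabla\Gamma_t\cdot\nabla\Gamma_{t+2r}\,dx\,dr=\|\Gamma_t\|_{L^2(\mathbb R^3)}^2=(8\pi\nu t)^{-3/2}$$
give
$$\Phi(t)=\big(\tfrac12-\tfrac13\big)(\operatorname{tr}H)(8\pi\nu t)^{-3/2}+\mathcal O(t^{-5/4}).$$
Hence $|\gamma_0(y^t)|\ge ct^{-1/2}$ for small $t$. By (17), $q_2-\gamma_0$ and $q_1q_3$ are $\mathcal O(t^{-3/8})$ at $y^t$. Formula (21) gives $v_4(y^t)\le C-c\log(1/t)$. ∎

*Proof of Theorem 9 for $n=3$.* Suppose that $\mathcal V-P$ is bounded on $\mathcal P_\delta$. By Theorem 8, the quartic polynomials $m\mapsto(\mathcal V_4-P)(my^t)$ are then bounded on a fixed interval $[0,m_0]$, uniformly in $t$. So are their leading coefficients $v_4(y^t)$. This contradicts Lemma 10. ∎

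**Corollary 11.** *Let $n=3$ and let $\varphi$ be nonconstant. For all small $\delta>0$, the loss $\mathcal J-\mathcal V$ of the linear Riccati feedback $\mathbf u_{\rm lin}=-c_1/\alpha$ is unbounded on $\mathcal P_\delta$, while the loss of $\mathbf u_2$ is bounded.*

*Proof.* The claim for $\mathbf u_2$ is contained in Theorem 8. The proof of (23) also covers $\mathbf u_{\rm lin}$, so Step 2 of the proof of that theorem applies to it. For small $\delta$, the resulting control has $\|u\|_{L^1}\le C$ and uniformly small $\|u\|_\infty$. Hence $\|u\|_h<\kappa$ for every $h$.

Take $y_0=my^t$ with $m=\delta/2$, and $h=\Lambda(y_0)^{-4/3}$. By (19),
$$\partial_\lambda\mathcal J(\lambda u,y_0)=\int_0^\infty\big(\alpha\lambda u+g(\lambda u,y_0)\big)u$$
is bounded uniformly in $\lambda\in[0,1]$ and $t$. With (17) and (21), this gives
$$\mathcal J(u,y_0)=\mathcal J(0,y_0)+\mathcal O(1)=v_2(y_0)+\mathcal O(1).$$
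By Theorem 8 and (22), $\mathcal V(y_0)=v_2(y_0)+m^4v_4(y^t)+\mathcal O(1)$. Apply Lemma 10. ∎

### 5.2 Dimension four and higher

Let $n\ge4$. We first identify the scaling limit of $\mathcal V$ on concentrated data. We then show that this limit is not a polynomial, even for small masses.

Let $Z_\sigma$ be the flow of $-b$, a group of diffeomorphisms of $\overline\Omega$. Put
$$j(\sigma)=\det DZ_\sigma(x_0),\qquad a(\sigma)=DZ_\sigma(x_0)^{-1}DZ_\sigma(x_0)^{-\top}.$$
Then $j'(0)=-\operatorname{tr}H$ and $a'(0)=2H$. The number $j(\sigma)$ and the eigenvalues of $a(\sigma)$ lie in $[e^{-C|\sigma|},e^{C|\sigma|}]$.

Let $f\ge0$ be a finite linear combination of centered Gaussians on $\mathbb R^n$. For a path $\sigma$ with $\sigma(0)=0$ and $\dot\sigma\in L^2(0,\infty)$, let $w$ solve
$$\partial_tw=\nu\nabla\cdot\big(a(\sigma(t))\nabla w\big)\ \text{ in }\mathbb R^n,\qquad w(0)=f.$$
Define
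$$\mathcal I(\sigma,f)=\frac12\int_0^\infty\Big(\frac{\|w\|_{L^2}^2}{j(\sigma)}+\alpha\dot\sigma^2\Big)dt,\qquad v(f)=\inf_\sigma\mathcal I(\sigma,f).$$
Finally, set
$$f^\varepsilon(x)=\varepsilon^{-2-n/2}f\big((x-x_0)/\varepsilon\big),\qquad y_\varepsilon[f]=f^\varepsilon-\rho_\infty\int_\Omega f^\varepsilon.$$
We have $\int_\Omega f^\varepsilon\le\varepsilon^{n/2-2}\int f$. Since $n\ge4$, it follows that $y_\varepsilon[f]\in\mathcal P_\delta$ whenever $\varepsilon\le1$ and $\int f\le\delta/2\le1$.

**Lemma 12.** *The infimum $v(f)$ is attained, and $\varepsilon^2\mathcal V(y_\varepsilon[f])\to v(f)$ as $\varepsilon\to0$.*

*Proof.* Write controls as $u(t)=\varepsilon^{-2}\dot\sigma_\varepsilon(t/\varepsilon^2)$ with $\sigma_\varepsilon(0)=0$. Then
$$\varepsilon^2\mathcal J=\frac12\int_0^\infty\big(\varepsilon^4\|y(\varepsilon^2t)\|_Y^2+\alpha\dot\sigma_\varepsilon^2\big)dt.$$

*Step 1: convergence of the states.* Suppose that $\sigma_\varepsilon\to\sigma$ uniformly on $[0,T]$. On $\Omega_\varepsilon=(\Omega-x_0)/\varepsilon$, put
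$$w_\varepsilon(t,\xi)=\varepsilon^{2+n/2}\big[(\rho(\varepsilon^2t)\circ Z_{\sigma_\varepsilon(t)})\det DZ_{\sigma_\varepsilon(t)}\big](x_0+\varepsilon\xi).$$
This change of variables removes the control from the weak form of (2), which becomes
$$\frac d{dt}\int_{\Omega_\varepsilon}w_\varepsilon\phi=-\int_{\Omega_\varepsilon}(\nu a_\varepsilon\nabla w_\varepsilon+\varepsilon w_\varepsilon e_\varepsilon)\cdot\nabla\phi.$$
The coefficients $a_\varepsilon$ and $e_\varepsilon$ are uniformly bounded, $a_\varepsilon$ is uniformly elliptic, and $a_\varepsilon\to a(\sigma(t))$ pointwise.

Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $x_0$. By dominated convergence, $\chi(x_0+\varepsilon\xi)w$ solves the same equation up to a residual tending to $0$ in $L^2(0,T;H^1(\Omega_\varepsilon)^*)$. The difference of the initial values tends to $0$ in $L^2$. The energy estimate gives $\sup_{t\le T}\|w_\varepsilon-w\|_{L^2(\Omega_\varepsilon)}\to0$. Hence
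$$\varepsilon^4\|y(\varepsilon^2t)\|_Y^2\to\|w(t)\|_{L^2}^2/j(\sigma(t))\quad\text{uniformly on }[0,T]. \tag{30}$$

*Step 2: upper bound.* Let $\mathcal I(\sigma,f)<\infty$. Use $\sigma_\varepsilon=\sigma$ on $[0,T]$ and the zero control afterwards. Up to a term bounded in $L^2$ as $\varepsilon\to0$, the state $y(\varepsilon^2T)$ equals the solution $\rho'$ of (2) issued from $f^\varepsilon$. Its mass is at most $\varepsilon^{n/2-2}\int f$.

By (9) and the Sobolev inequality, the remaining cost is at most
$$C\|\rho'\|_{L^{2n/(n+2)}}^2+\mathcal O(1)\le C\|\rho'\|_{L^1}^{4/n}\|\rho'\|_{L^2}^{2-4/n}+\mathcal O(1).$$
Consequently,
$$\limsup_{\varepsilon\to0}\varepsilon^2\mathcal V(y_\varepsilon[f])\le\mathcal I(\sigma,f)+C_f\big(\|w(T)\|_{L^2}^2/j(\sigma(T))\big)^{1-2/n}.$$
Since $\mathcal I(\sigma,f)<\infty$, the last term tends to $0$ along some sequence $T\to\infty$. The upper limit is therefore at most $v(f)$.

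*Step 3: lower bound.* For optimal controls, Step 2 bounds $\dot\sigma_\varepsilon$ in $L^2$. Along a subsequence realizing the lower limit, $\dot\sigma_\varepsilon\rightharpoonup\dot\sigma$, and $\sigma_\varepsilon\to\sigma$ locally uniformly. By (30) and weak lower semicontinuity,
$$\mathcal I(\sigma,f)\le\liminf_{\varepsilon\to0}\varepsilon^2\mathcal V(y_\varepsilon[f]).$$
Both claims follow. ∎

Let $f_\Sigma$ be the centered Gaussian probability density with covariance $\Sigma$. Put
$$M(t)=4\nu\int_0^ta(\sigma),\qquad D(\sigma,\Sigma)=(2\pi)^{-n/2}\int_0^\infty\frac{dt}{j(\sigma)\det(\Sigma+M)^{1/2}}.$$
Whether $D(\sigma,\Sigma)$ is finite does not depend on $\Sigma>0$. The solution $w$ issued from $f_\Sigma$ is $f_{\Sigma+M/2}$. Thus, for $\frac12I<\Sigma<I$,
$$\mathcal I(\sigma,mf_{I/2}+sf_{\Sigma-I/2})=\tfrac{m^2}2D(\sigma,I)+msD(\sigma,\Sigma)+\tfrac{s^2}2D(\sigma,2\Sigma-I)+\tfrac\alpha2\|\dot\sigma\|_{L^2}^2. \tag{31}$$
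For each $m>0$, choose a minimizer $\sigma_m$ of $\mathcal I(\cdot,mf_{I/2})$.

**Lemma 13.** *Each $\sigma_m$ is smooth on $[0,\infty)$, and $\dot\sigma_m(0)/m^2$ has a finite nonzero limit as $m\to0$.*

*Proof.* Write $D(\sigma_m,I)=\int_0^\infty L_m$, where $L_m$ is the integrand above including the constant factor. Let $L_0(t)=(2\pi)^{-n/2}(1+4\nu t)^{-n/2}$ be the integrand for $\sigma=0$. Compactly supported variations give
$$\frac{2\alpha}{m^2}\ddot\sigma_m(t)=-\frac{j'}j(\sigma_m(t))L_m(t)-2\nu\int_t^\infty L_m(s)\operatorname{tr}\big[a'(\sigma_m(t))(I+M(s))^{-1}\big]ds. \tag{32}$$
Smoothness follows by iteration.

We have $L_m\ge L_0\exp(-C\sqrt t\,\|\dot\sigma_m\|_{L^2})$. Moreover, $\int\sqrt t\,L_0<\infty$ because $n\ge4$. Comparison with $\sigma=0$ therefore gives
$$\alpha\|\dot\sigma_m\|_{L^2}^2\le m^2\int_0^\infty(L_0-L_m)\le Cm^2\|\dot\sigma_m\|_{L^2}.$$
Thus $\dot\sigma_m/m^2$ is bounded in $L^2$. Also, $L_m\to L_0$ locally uniformly and $\int L_m\le\int L_0$, so $L_m\to L_0$ in $L^1$.

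By (32), $\ddot\sigma_m/m^2\to\beta L_0$ locally uniformly, where
$$\beta=\frac{1-2/n}{2\alpha}\operatorname{tr}H\ne0.$$
It follows that $\dot\sigma_m(0)/m^2$ is bounded. Each limit point $l$ satisfies $l+\beta\int_0^tL_0\in L^2(0,\infty)$. Hence $l=-\beta\int_0^\infty L_0\ne0$. ∎

**Lemma 14.** *Let $\sigma^0,\dots,\sigma^p$ be smooth paths starting at $0$, with $D(\sigma^i,I)<\infty$ and with distinct initial velocities. Then the functions $D(\sigma^i,\cdot)$ are linearly independent on $\{\frac12I<\Sigma<I\}$.*

*Proof.* Suppose that $\sum_i\kappa_iD(\sigma^i,\cdot)=0$ on this set. We have
$$D(\sigma,\Sigma)=(2\pi)^{-n}\int_{\mathbb R^n}e^{-\xi\cdot\Sigma\xi/2}E_\sigma(\xi)\,d\xi,\qquad E_\sigma(\xi)=\int_0^\infty\frac{e^{-\xi\cdot M\xi/2}}{j(\sigma)}\,dt.$$
The function $E=\sum_i\kappa_iE_{\sigma^i}$ is even and integrable against every Gaussian. Differentiation at $\Sigma=\frac34I$ shows that the moments of even order of $Ee^{-3|\xi|^2/8}$ vanish. Those of odd order vanish by parity. The Fourier transform of this function is entire, so $E=0$ almost everywhere.

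For almost every $\xi$, we thus have $E(\sqrt{2\lambda}\,\xi)=0$ for almost every $\lambda>0$, with all summands finite. Put $\mu(t)=\xi\cdot M(t)\xi$. Taking $\mu$ as the integration variable, Watson's lemma gives
$$E_\sigma(\sqrt{2\lambda}\,\xi)\sim\sum_{k\ge0}\lambda^{-k-1}\Big[\Big(\frac1{\dot\mu}\frac d{dt}\Big)^k\frac1{j(\sigma)\dot\mu}\Big]_{t=0}\qquad(\lambda\to\infty).$$
The bracket equals $\dot\mu^{-2k-1}\pi_k$, where
$$\pi_0=1/j(\sigma),\qquad\pi_{k+1}=\dot\mu\,\dot\pi_k-(2k+1)\ddot\mu\,\pi_k.$$
Write $\pi_k^i$ for the function associated with $\sigma^i$. The number $\dot\mu(0)=4\nu\,\xi\cdot\xi$ is the same for all paths. Hence $\sum_i\kappa_i\pi_k^i(0)=0$ for every $k$. These are polynomial identities in $\xi$, so they hold for all $\xi\in\mathbb C^n$.

By (29), $H$ has orthonormal eigenvectors $e_1,e_2$ with different eigenvalues. For $\xi=e_1+\sqrt{-1}\,e_2$, we have $\xi\cdot\xi=0$ and $\xi\cdot H\xi\ne0$. Then $\dot\mu(0)=0$ and $\ddot\mu(0)=8\nu\dot\sigma(0)\,\xi\cdot H\xi$. The recursion gives
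$$\pi_k(0)=(2k-1)!!\,\big(-8\nu\dot\sigma(0)\,\xi\cdot H\xi\big)^k.$$
Therefore $\sum_i\kappa_i\dot\sigma^i(0)^k=0$ for all $k\ge0$. This is a Vandermonde system, so all $\kappa_i$ vanish. ∎

*Proof of Theorem 9 for $n\ge4$.* We may assume $\delta\le1$ and $p\ge1$. Suppose that $\mathcal V-P$ is bounded on $\mathcal P_\delta$.

Fix $\frac12I<\Sigma<I$ and let $f=mf_{I/2}+sf_{\Sigma-I/2}$. For some $c_\Sigma>0$, we have $f\ge0$ and $\int f\le\delta/2$ on the open set
$$\{(m,s):\ 0<m<\delta/4,\ |s|<c_\Sigma m\}.$$
On this set, Lemma 12 shows that $v(f)$ is the pointwise limit of $\varepsilon^2P(y_\varepsilon[f])$. Since $y_\varepsilon[f]$ is linear in $f$, the function $v(f)$ is a polynomial of degree at most $p$ in $(m,s)$.

We have $v(f)\le\mathcal I(\sigma_m,f)$, with equality at $s=0$. By (31),
$$\partial_sv(f)\big|_{s=0}=mD(\sigma_m,\Sigma).$$
For each $\Sigma$, the right-hand side is therefore a polynomial of degree less than $p$ in $m\in(0,\delta/4)$.

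By Lemma 13, there are $m_0,\dots,m_p$ in this interval for which the velocities $\dot\sigma_{m_i}(0)$ are distinct. The divided difference of order $p$ at these points vanishes:
$$\sum_{i=0}^p\frac{m_i}{\prod_{l\ne i}(m_i-m_l)}\,D(\sigma_{m_i},\Sigma)=0\qquad(\tfrac12I<\Sigma<I).$$
This contradicts Lemma 14. ∎

## 6 Conclusions

For smooth data and a nonconstant shape function, the Taylor polynomials of [6] converge uniformly to the value function on some Wasserstein neighborhood of $0$ in $\mathcal P$ if and only if $n\le3$. The same equivalence holds for total variation neighborhoods. In dimensions up to three, the expansion and its feedback laws become global on $\mathcal P$ when the control cost is large.

The radius $\delta$ in Theorem 8 is obtained by compactness and is not explicit. Theorem 9 excludes uniform approximation, but does not decide whether the series converges pointwise. The proof of Proposition 4 uses that the control is scalar. With several controls, the commutators $[N_i,N_j]$ appear, and we do not know whether the critical dimension changes.
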